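# The Exact Cost of Stabilizing Strongly Connected Signed Networks by Time-Varying Self-loop Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Negative edges can destabilize Laplacian dynamics, and self-loop damping restores stability at a price. Shao and Pan found the least total damping for structurally balanced, connected, undirected networks with constant gains. This paper determines the infimal time-averaged damping for every strongly connected signed network on $n$ agents, directed or undirected, when the gains are nonnegative functions of time. The answer depends on an integer $r$, the *balance order*. It equals $1$ for structurally balanced networks, $2$ for negative circles, $n-1$ for the remaining antibalanced networks, and $n$ otherwise. For prescribed positive mean gains, the supremum of the decay rates is the average of the $r$ smallest real parts in the spectrum of the Laplacian compensated by those means. Periodic gains of bounded amplitude approach this supremum. Thus time variation saves nothing on balanced networks, whereas for $r=n$ the infimal damping is $\max\{0,-\sum_{i,j}w_{ij}\}$, where $w_{ij}$ are the edge weights. The periodic gains involve all agents and are designed from the whole weight matrix. For undirected networks, we show that no rule which fixes the gains in advance from neighborhoods of bounded radius can approach the optimum on every network.

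**Index Terms**—Signed Laplacian, self-loop compensation, structural balance, compound matrices, periodic stabilization.

## I. Introduction

In a diffusively coupled network, a positive edge pulls two states together and a negative edge pushes them apart. When both kinds are present, the Laplacian may have eigenvalues with negative real part, and the states then diverge [2]. Stability can be tested through effective resistances [3] or eventual positivity [4]. These tests do not say how much control an unstable network needs.

Shao and Pan [1] studied this question for *self-loop compensation*, in which agent $i$ adds a damping term $-k_ix_i$ with a constant $k_i\ge0$. Their reference point is the vector $\delta$ that turns the dynamics into Altafini's protocol [5]. On structurally balanced, strongly connected networks, lowering $\delta$ causes instability and raising it drives the states to zero [1, Theorems 3 and 7]. If the network is also undirected, no stabilizing vector has a smaller sum than $\delta$ [1, Theorem 4]. For several classes of imbalanced networks they use global spectral information to go below $\delta$ [1, Theorems 5, 6, 8 and 9], without determining the minimum.

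Related work gives sufficient conditions for stabilization by grounding [6], and adaptive laws that increase the damping until it suffices [7], [8]. These results do not identify the least damping either.

We allow the gains to depend on time and charge their time average, which for constant gains is the cost used in [1]. Stabilization by time-varying gains is a classical topic [9]. In vibrational control [10] and stabilization by rotation [11], the trace of the system matrix is the decisive quantity, but the perturbations act on off-diagonal entries. Here the couplings are fixed, the control is diagonal and nonnegative, and all of it is charged. The sign pattern then decides whether the trace bound can be reached.

The contributions are as follows. Items 1)–3) concern strongly connected networks.

1) For every positive vector of mean gains, we find the supremum of the achievable decay rates. This gives a necessary and sufficient condition for stabilization by periodic gains with that mean (Theorem 2).

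2) We express the infimal cost as a convex program (Theorem 3). This extends the optimality theorem of [1] to directed networks, imbalanced networks, time-varying gains and prescribed decay rates.

3) We solve the program for every network that is not balanced, antibalanced or a negative circle. There the infimal cost of stability is at most $\|\delta\|_1/2$, and it is zero when the total edge weight is nonnegative (Corollary 1).

4) We show that $\delta$ remains optimal among local open-loop rules that stabilize all connected undirected networks, on each such network whose neighborhoods are balanced (Theorem 4).

Several ideas in the proofs are borrowed. The lower bound applies to a compound matrix a known principle for cooperative systems: varying the diagonal in time cannot reduce growth [12], [13]. The construction adapts the Mañé–Bochi–Viana method of lowering a sum of Lyapunov exponents by redirecting the most expanded subspace [14]. Invariant orthants, and invariant cones in exterior powers, are known obstructions to bilinear controllability [15], [16]. Balanced exterior powers of undirected signed graphs were classified in [17]; see also [18]. The new step is to show that balance of a compound is the only obstruction to equalizing decay rates at vanishing extra cost, so that the upper and lower bounds meet.

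Section II fixes notation and Section III describes the model. Section IV computes the balance order. Section V proves the main results, Section VI treats local rules, and Section VII concludes.

## II. Preliminaries

### A. Notations

Inequalities between vectors or matrices are entrywise, $|M|$ is the entrywise absolute value, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Eigenvalues $\lambda_1(M),\lambda_2(M),\dots$ are listed with multiplicity, by increasing real part. A *gauge* is a diagonal matrix with diagonal entries $\pm1$.

### B. Graph Theory

A signed network $\mathcal G=(\mathcal V,\mathcal E,W)$ has nodes $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and a real weight matrix $W=[w_{ij}]$ with zero diagonal. Here $(i,j)\in\mathcal E$ exactly when $w_{ij}\neq0$. The network is *undirected* if $W=W^T$, and *weight balanced* if $|W|\mathbf 1=|W|^T\mathbf 1$. It is strongly connected exactly when $W$ is irreducible.

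A square matrix $M$ is *balanced* if $GMG$ has nonnegative off-diagonal entries for some gauge $G$. The network is *structurally balanced* if $W$ is balanced, and *antibalanced* if $-W$ is balanced.

If $w_{ij}w_{ji}\ge0$ for all $i,j$, each edge of the underlying undirected graph has a well-defined sign. Such a network is a *negative circle* if this graph is a single cycle on $n\ge3$ nodes with an odd number of negative edges.

### C. Compound Matrices

For $1\le p\le n$, the multiplicative compound $M^{(p)}$ is the matrix of $p\times p$ minors of $M\in\mathbb R^{n\times n}$, indexed by the $p$-subsets of $\mathcal V$. The additive compound is $M^{[p]}=\frac{d}{dt}(e^{tM})^{(p)}|_{t=0}$. We set $M^{(0)}=1$ and use the following standard facts [19].

- **(C1)** $(MN)^{(p)}=M^{(p)}N^{(p)}$. If $\dot\Phi=A(t)\Phi$, then $\frac{d}{dt}\Phi^{(p)}=A(t)^{[p]}\Phi^{(p)}$.
- **(C2)** The singular values of $M^{(p)}$ are the products of $p$ singular values of $M$ with distinct indices. The eigenvalues of $M^{[p]}$ are the corresponding sums of eigenvalues of $M$.
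- **(C3)** The $(I,I)$ entry of $M^{[p]}$ is $\sum_{i\in I}m_{ii}$. If $I=K\cup\{i\}$ and $J=K\cup\{j\}$ with distinct $i,j\notin K$, the $(I,J)$ entry is $(-1)^\nu m_{ij}$, where $\nu$ counts the elements of $K$ between $i$ and $j$. All other entries vanish.

## III. Compensated Signed Laplacian Dynamics

Let $\mathcal L=\operatorname{diag}(W\mathbf 1)-W$ and $\mathcal L^h=\mathcal L+\operatorname{diag}(h)$. We study the protocol of [1] with time-dependent gains,
$$
\dot x_i=\sum_j w_{ij}(x_j-x_i)-k_i(t)x_i,\qquad\text{that is,}\qquad \dot x=-\mathcal L^{k(t)}x. \tag{1}
$$
The reference vector of [1] has entries $\delta_i=\sum_j(|w_{ij}|-w_{ij})$.

**Definition 1.** A *schedule* is a locally integrable function $k:[0,\infty)\to\mathbb R^n_{\ge0}$. Let $\Phi(t)$ be the transition matrix of (1), and let $\bar k(t)=\frac1t\int_0^tk$ be the running mean. The *cost* and the *decay rate* of $k$ are
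$$
\operatorname{cost}(k)=\liminf_{t\to\infty}\|\bar k(t)\|_1,\qquad
\gamma(k)=\liminf_{t\to\infty}\frac{-\ln\|\Phi(t)\|}{t}.
$$
The network (1) is *stable* if $\Phi$ is bounded, and it achieves *trivial consensus* if $\Phi(t)\to0$.

A schedule is open-loop, so it must serve all initial states. Stability implies $\gamma(k)\ge0$. For a periodic schedule, trivial consensus is equivalent to $\gamma(k)>0$. Since $k\ge0$, we have $\frac{d}{dt}\|x\|^2\le2\|\mathcal L\|\|x\|^2$, and therefore
$$
\|\Phi(t)\|\le e^{\|\mathcal L\|t}. \tag{2}
$$

For $h\in\mathbb R^n$ and $1\le p\le n$, define
$$
\Lambda_p(h)=\frac1p\sum_{i=1}^p\operatorname{Re}\lambda_i(\mathcal L^h).
$$
Then $\Lambda_1\le\dots\le\Lambda_n$ and $\Lambda_p(h+s\mathbf 1)=\Lambda_p(h)+s$. The constant schedule $h$ has decay rate $\Lambda_1(h)$. By Liouville's formula, no schedule with mean $h$ has a rate above $\Lambda_n(h)=\operatorname{tr}(\mathcal L^h)/n$. We will show that the optimal rate is always one of the numbers $\Lambda_p(h)$.

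## IV. Balance Order

**Definition 2.** The *balance order* $r$ of $\mathcal G$ is the least $p\ge1$ for which $W^{[p]}$ is balanced.

Since $W^{[n]}$ is a scalar, $r\le n$. It helps to view a $p$-subset as a placement of $p$ tokens on distinct nodes. By (C3), an edge in the graph of $W^{[p]}$ moves one token along an edge of $\mathcal G$ to an empty node.

**Lemma 1.** *If $\mathcal G$ is strongly connected, then $W^{[p]}$ is irreducible for $1\le p<n$.*

*Proof.* It suffices to reach $(I\setminus\{a\})\cup\{b\}$ from $I$ whenever $a\in I$ and $b\notin I$. Take a directed path from $a$ to $b$, and let $c$ be its last occupied node. Move the token at $c$ along the path to $b$. If $c=a$, we are done. Otherwise $c$ is now empty, and we repeat the argument on the shorter path from $a$ to $c$. ∎

For undirected graphs, the next theorem follows from the work of Mallory, Raz, Tamon and Zaslavsky [17]. We include a proof that also covers directed networks.

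**Theorem 1.** *Let $\mathcal G$ be a strongly connected signed network.*

1) *If $\mathcal G$ is structurally balanced, then $r=1$.*
2) *If $\mathcal G$ is a negative circle, then $r=2$.*
3) *If $\mathcal G$ is antibalanced and belongs to neither class above, then $r=n-1$.*
4) *In all other cases, $r=n$.*

*Proof.* By definition, $r=1$ exactly when $\mathcal G$ is structurally balanced. Assume that it is not.

Suppose that $w_{ij}w_{ji}<0$ for some $i,j$. Then $\mathcal G$ falls under 4). For $p<n$, choose a $(p-1)$-set $K$ avoiding $i$ and $j$. By (C3), the two entries of $W^{[p]}$ joining $K\cup\{i\}$ and $K\cup\{j\}$ have opposite signs, and this persists under any gauge. Hence $r=n$.

Otherwise, let $S$ be the symmetric matrix of edge signs of the underlying graph. The matrices $W^{[p]}$ and $S^{[p]}$ impose the same conditions on a gauge, so one is balanced exactly when the other is. Relabeling the nodes or applying a gauge to $W$ conjugates these compounds by a signed permutation matrix, which preserves balance.

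If all degrees are at most two, then $\mathcal G$ is a negative circle. Number its nodes consecutively and apply a gauge so that only the edge $\{1,n\}$ is negative. For $p=2$, moves along this edge have $\nu=1$ and all other moves have $\nu=0$. Thus $S^{[2]}\ge0$ and $r=2$.

Now suppose that a node $c$ has three neighbors $a,b,d$, and let $2\le p\le n-2$. Place tokens at $a$ and $b$, and place the other $p-2$ tokens outside $\{a,b,c,d\}$. Perform the moves
$$
a\to c\to d,\qquad b\to c\to a,\qquad d\to c\to b .
$$
This is a closed walk in the graph of $S^{[p]}$. Each of the three edges is used twice, so the edge signs multiply to $1$. The factors $(-1)^\nu$ multiply to the sign of the resulting permutation of the tokens, which is a transposition. The walk is therefore negative, and $S^{[p]}$ is not balanced.

Finally, index each $(n-1)$-set by its missing node. By (C3), the $(j,i)$ entry of $W^{[n-1]}$ is $-(-1)^{i+j}w_{ij}$. Thus $W^{[n-1]}$ is gauge-similar to $-W^T$, and it is balanced exactly when $\mathcal G$ is antibalanced. ∎

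**Example 1.** Consider the undirected network on four nodes with edges
$$
w_{12}=w_{13}=w_{23}=1,\qquad w_{14}=-1,\qquad w_{24}=\beta\in[0,1).
$$
For $\beta=0$ it is structurally balanced, so $r=1$. For $\beta>0$ it contains a negative triangle and a positive triangle. It is then neither balanced nor antibalanced, and it is not a circle, so $r=4$.

## V. Time-Varying Self-loop Compensation

In this section $\mathcal G$ is strongly connected and has balance order $r$. The letter $C$ denotes positive constants that depend only on $\mathcal G$ and on the vector $h$ under discussion. Its value may change from line to line.

### A. A Bound for All Schedules

After a gauge, the $r$-th compound of (1) is a cooperative system in which the gains appear only on the diagonal. This limits what any schedule can do.

**Lemma 2.** *For each $h\ge0$ there is a vector $\theta(h)>0$ with $\mathbf 1^T\theta(h)=1$ such that every schedule satisfies, for all $t>0$,*
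$$
\ln\|\Phi(t)\|\ \ge\ \frac1r\ln\|\Phi(t)^{(r)}\|\ \ge\ -t\Big[\Lambda_r(h)+\theta(h)^T(\bar k(t)-h)\Big]-C. \tag{3}
$$
*Moreover, for all $h'\ge0$,*
$$
\Lambda_r(h')\le\Lambda_r(h)+\theta(h)^T(h'-h). \tag{4}
$$

*Proof.* The first inequality in (3) follows from (C2).

The off-diagonal part of $(-\mathcal L^h)^{[r]}$ is $W^{[r]}$. Hence there is a gauge $G$ for which $A=G(-\mathcal L^h)^{[r]}G$ has nonnegative off-diagonal entries. By Lemma 1, $A$ is irreducible or a scalar. By (C2), the largest real part of its eigenvalues is $\alpha=-r\Lambda_r(h)$. The Perron–Frobenius theorem gives positive right and left eigenvectors $v$ and $v'$ for $\alpha$, which we normalize by $v^Tv'=1$. Put
$$
Q=\operatorname{diag}(v)^{-1}(A-\alpha\,\mathrm{Id})\operatorname{diag}(v),\qquad
\mu_I=v_Iv'_I,\qquad
\theta_i=\frac1r\sum_{I\ni i}\mu_I .
$$
Then $Q\mathbf 1=0$ and $\mu^TQ=0$, and $\theta$ is positive with sum one.

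Let $g_I(t)=\sum_{i\in I}(k_i(t)-h_i)$, so that $\mu^Tg=r\theta^T(k-h)$. By (C1) and (C3), the vector
$$
z(t)=e^{-\alpha t}\operatorname{diag}(v)^{-1}G\,\Phi(t)^{(r)}Gv
$$
solves $\dot z=(Q-\operatorname{diag}g(t))z$ with $z(0)=\mathbf 1$. It stays positive because the off-diagonal entries $q_{IJ}$ are nonnegative. Using $y-1\ge\ln y$, we obtain for almost every $t$
$$
\begin{aligned}
\frac{d}{dt}\sum_I\mu_I\ln z_I
&=\sum_{I\ne J}\mu_Iq_{IJ}\Big(\frac{z_J}{z_I}-1\Big)-\mu^Tg\\
&\ge\sum_{I\neq J}\mu_Iq_{IJ}(\ln z_J-\ln z_I)-\mu^Tg=-\mu^Tg .
\end{aligned}
$$
The last equality uses $Q\mathbf 1=0$ and $\mu^TQ=0$. Integration gives $\ln\max_Iz_I(t)\ge-rt\,\theta^T(\bar k(t)-h)$, which proves (3).

For the constant schedule $h'$, the quantity $\frac1t\ln\|\Phi(t)^{(r)}\|$ tends to $-r\Lambda_r(h')$. Thus (3) implies (4). ∎

By (4), $\Lambda_r$ is concave on $\mathbb R^n_{\ge0}$. This is Cohen's theorem [12] applied to the compound.

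### B. Pulses

Below the balance order, a bounded amount of damping can make any vector in a compound space orthogonal to any other.

**Lemma 3.** *There is a constant $B$, depending only on $\mathcal G$, with the following property. Let $1\le p<r$, and let $u,v\in\mathbb R^{\binom np}$ be unit vectors. Then some piecewise constant schedule, of duration at most $B$ and with values in $[0,B]^n$, has a transition matrix $M$ satisfying*
$$
v^TM^{(p)}u=0 .
$$

We call a piecewise constant schedule with these bounds a *pulse*. Duration zero is allowed.

*Proof.* Let $\mathcal S$ be the set of transition matrices of piecewise constant schedules of finite duration. It contains the identity and is closed under products. Let $\mathcal K$ be the closed convex cone generated by $\{M^{(p)}u:M\in\mathcal S\}$. This cone is invariant under $M^{(p)}$ for every $M$ in the closure of $\mathcal S$. We claim that $\mathcal K$ is the whole space.

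Fix a $p$-set $I$. Apply the gain $s/t$ for time $t$ to the agents outside $I$, and gain zero to the others. Let $t\to0$ and then $s\to\infty$. The transition matrix tends to the coordinate projection onto $I$. The $p$-th compound of this projection is $e_Ie_I^T$, where $e_I$ is the standard basis vector. Therefore
$$
z\in\mathcal K\quad\Longrightarrow\quad z_Ie_I\in\mathcal K. \tag{5}
$$

Let $\Sigma_I=\{\sigma\in\{-1,1\}:\sigma e_I\in\mathcal K\}$. Suppose that $\sigma\in\Sigma_J$ and $W^{[p]}_{IJ}\ne0$. The vector $\sigma(e^{-t\mathcal L})^{(p)}e_J$ lies in $\mathcal K$, and its $I$-th coordinate is $\sigma tW^{[p]}_{IJ}+O(t^2)$. By (5),
$$
\operatorname{sgn}\big(W^{[p]}_{IJ}\big)\,\Sigma_J\subseteq\Sigma_I . \tag{6}
$$
Lemma 1 now shows that all the sets $\Sigma_I$ have the same size. This size is not zero, by (5) applied to $u$. If it were one, the elements of these sets would by (6) form a gauge that makes $W^{[p]}$ nonnegative, contrary to $p<r$. Hence $\pm e_I\in\mathcal K$ for all $I$, and the claim follows.

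In particular, for each pair $(u,v)$ there are $M_+,M_-\in\mathcal S$ with
$$
v^TM_-^{(p)}u<0<v^TM_+^{(p)}u .
$$
These inequalities persist in a neighborhood of $(u,v)$. By compactness, finitely many schedules supply both signs for all pairs of unit vectors and all $p<r$. Let $B$ bound their durations and values.

If $v^Tu=0$, use the pulse of duration zero. Otherwise, take one of these schedules whose final sign is opposite to that of $v^Tu$. Stop it when the continuous function $v^T\Phi(t)^{(p)}u$ first vanishes. ∎

For an invertible matrix $F$, write $a_p(F)=\ln\|F^{(p)}\|$, so that $a_0(F)=0$. The next lemma is a singular-value version of the exponent-lowering step in [14].

**Lemma 4.** *There is a constant $C_0>0$, depending only on $\mathcal G$, such that for every invertible $F$ and every $1\le p<r$, some pulse has a transition matrix $M$ with*
$$
a_p(FMF)\le a_{p-1}(F)+a_{p+1}(F)+C_0, \tag{7}
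$$
$$
a_q(FMF)\le2a_q(F)+C_0\qquad(0\le q\le n). \tag{8}
$$

*Proof.* Put $C_0=\ln3+nB\|\mathcal L\|$. By (2) and (C2), every pulse has $\|M^{(q)}\|\le e^{nB\|\mathcal L\|}$. Together with (C1), this gives (8).

Let $s_1\ge\dots\ge s_n$ be the singular values of $F$. By (C2), the singular value decomposition of $F^{(p)}$ yields unit vectors $u,v$ with
$$
F^{(p)}=s\,uv^T+R,\qquad s=s_1\cdots s_p,\qquad\|R\|=s_1\cdots s_{p-1}s_{p+1}\le s .
$$
Choose $M$ by Lemma 3. In the expansion of $F^{(p)}M^{(p)}F^{(p)}$, the term $s^2u(v^TM^{(p)}u)v^T$ vanishes. Each of the other three terms has norm at most $\|M^{(p)}\|\,s\|R\|$. Since $s\|R\|=\|F^{(p-1)}\|\,\|F^{(p+1)}\|$, we obtain (7). ∎

### C. Stability and Optimality

**Theorem 2 (Optimal decay rate).** *Let $\mathcal G$ be a strongly connected signed network with balance order $r$.*

1) *If $h$ is a limit point of the running mean of a schedule $k$ as $t\to\infty$, then $\gamma(k)\le\Lambda_r(h)$. In particular, (1) is unstable if $\Lambda_r(h)<0$.*

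2) *Let $h>0$. For every sufficiently large $T$, there is a $T$-periodic, piecewise constant schedule $k$ with mean exactly $h$ and*
$$
\gamma(k)\ge\Lambda_r(h)-C\,T^{-1/(r^3+2)} .
$$
*Its gains are at most $\max\{B,2\|h\|_\infty\}$.*

3) *Let $h>0$. Some periodic schedule with mean $h$ achieves trivial consensus if and only if $\Lambda_r(h)>0$.*

*Proof.* 1) Divide (3) by $t$, and let $t\to\infty$ along a sequence on which $\bar k(t)\to h$.

2) For $r=1$, the constant schedule $h$ suffices. Let $r\ge2$, write $\Lambda=\Lambda_r(h)$, and fix a dwell time $\tau\ge2$.

*Step 1: Repeated doubling.* Put $F_0=e^{-\tau\mathcal L^h}$ and $F_{m+1}=F_mM_mF_m$. Here $M_m$ is given by Lemma 4 for $F_m$, and the index $p$ runs cyclically through $1,\dots,r-1$. Thus $F_m$ is the transition matrix of a schedule that holds the gain $h$ on $2^m$ intervals of length $\tau$, separated by pulses.

Define $b_q(m)=2^{-m}(a_q(F_m)+C_0)$ for $0\le q\le r$. By (7) and (8), a step with index $p$ gives
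$$
b_p(m+1)\le\tfrac12\big(b_{p-1}(m)+b_{p+1}(m)\big),\qquad b_q(m+1)\le b_q(m)\ \text{ for all }q. \tag{9}
$$
We claim that, for a constant $C_1$ independent of $\tau$, after $j$ complete cycles
$$
b_q\le-q\Lambda\tau+C_1\ln\tau+C_1\tau\cos^j\!\Big(\frac\pi r\Big)\sin\frac{\pi q}{r},\qquad0\le q\le r. \tag{10}
$$

For $j=0$, the cosine factor is read as $1$. By (C1), (C2) and the Jordan form, $a_q(F_0)\le-q\Lambda_q(h)\tau+C\ln\tau$ for $q\ge1$. This gives (10) for $q=r$. The case $q=0$ is immediate. For $0<q<r$ the sine is positive, so a large $C_1$ suffices.

For the induction step, consider the update of index $p$ during the next cycle. By (9), its two neighbors still satisfy (10). Averaging their bounds preserves the part that is affine in $q$, while
$$
\tfrac12\Big(\sin\frac{\pi(p-1)}r+\sin\frac{\pi(p+1)}r\Big)=\cos\frac\pi r\,\sin\frac{\pi p}r .
$$
So $b_p$ satisfies (10) with $j+1$ in place of $j$, and it does not increase afterwards. The bounds for $q=0$ and $q=r$ do not depend on $j$. This proves the claim.

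*Step 2: One block.* Take $j=\lceil r^2\ln\tau\rceil$, $m=j(r-1)$ and $N=2^m$. Since $0\le\cos(\pi/r)\le e^{-1/r^2}$, the last term of (10) is at most $C_1$. Call the schedule of $F_m$ a *block*, and let $T_0$ be its duration. Since $N\le2^r\tau^{r^3-1}$, there is a constant $C_2$ with
$$
N\tau\le T_0\le N(\tau+B)\le C_2\tau^{r^3}.
$$
Taking $q=1$ in (10) gives
$$
\ln\|F_m\|\le N(-\Lambda\tau+C\ln\tau)\le T_0\Big(-\Lambda+C\frac{\ln\tau}\tau\Big). \tag{11}
$$
The block differs from $h$ only during its $N-1$ pulses. Hence, for a constant $C_3$,
$$
\Big\|\int_0^{T_0}(k-h)\,dt\Big\|_\infty\le C_3\frac{T_0}\tau . \tag{12}
$$

*Step 3: Exact mean and period.* Given $T$, choose $\tau=(T/C_2)^{1/(r^3+1)}$, so that $T_0\le T/\tau$. Put $h_{\min}=\min_ih_i$ and $\eta=C_3/(h_{\min}\tau)$. For large $T$ we have $\tau\ge2$ and $\eta<1$.

Run $\ell=\lfloor(1-\eta)T/T_0\rfloor$ blocks. The remaining time $T'=T-\ell T_0$ satisfies
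$$
\eta T\le T'\le(\eta+1/\tau)T .
$$
By (12), the vector $\Delta=\int_0^{\ell T_0}(k-h)\,dt$ has $\|\Delta\|_\infty\le h_{\min}T'$. During the remaining time, apply the constant gain $h-\Delta/T'$, which lies between $0$ and $2h$. The mean over $[0,T]$ is then exactly $h$. By (11) and (2),
$$
\ln\|\Phi(T)\|\le(T-T')\Big(-\Lambda+C\frac{\ln\tau}{\tau}\Big)+\|\mathcal L\|T'\le T\Big(-\Lambda+C\frac{\ln\tau}{\tau}\Big).
$$
Extend the schedule periodically. Then $\gamma(k)\ge-\frac1T\ln\|\Phi(T)\|$, and the statement follows from $(\ln\tau)/\tau\le CT^{-1/(r^3+2)}$.

3) For periodic schedules, trivial consensus means $\gamma(k)>0$. Apply 1) and 2). ∎

**Remark 1.** For a structurally balanced network, $\mathcal L^\delta$ is gauge-similar to the Laplacian of $|W|$, so $\Lambda_1(\delta)=0$. Since $\theta>0$, inequality (4) shows that $\Lambda_1$ is strictly increasing in each coordinate. This recovers statements 1) and 2) of [1, Theorems 3 and 7]. By Theorem 2, their instability statement holds for every schedule whose mean $h$ satisfies $h\le\delta$ and $h\ne\delta$.

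For a prescribed rate $\rho\ge0$, define
$$
c^*(\rho)=\min\{\|h\|_1:\ h\ge0,\ \Lambda_r(h)\ge\rho\}. \tag{13}
$$
The feasible set is closed and nonempty, so the minimum exists. By (4), the program is convex.

**Theorem 3 (Optimality).** *Let $\mathcal G$ be a strongly connected signed network, and let $\rho\ge0$.*

1) *Every schedule with $\gamma(k)\ge\rho$ has cost at least $c^*(\rho)$. In particular, every schedule that makes (1) stable has cost at least $c^*(0)$.*

2) *For every $\varepsilon>0$, some periodic, piecewise constant schedule has cost $c^*(\rho)+\varepsilon$ and decay rate greater than $\rho$. Its gains can be bounded independently of $\varepsilon\in(0,1]$.*

*Proof.* 1) If the cost is finite, the running mean has a limit point $h\ge0$ with $\|h\|_1=\operatorname{cost}(k)$. Theorem 2 gives $\Lambda_r(h)\ge\gamma(k)\ge\rho$, so $h$ is feasible in (13).

2) Let $h^*$ solve (13), and put $h=h^*+(\varepsilon/n)\mathbf 1$. Then $h>0$ and $\Lambda_r(h)\ge\rho+\varepsilon/n$. Apply Theorem 2 with $T$ large. ∎

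**Corollary 1.** *Let $\mathcal G$ be a strongly connected signed network, and let $\rho\ge0$.*

1) *If $\mathcal G$ is structurally balanced and weight balanced, then $c^*(\rho)=\|\delta\|_1+n\rho$.*

2) *If $\mathcal G$ is weight balanced, has only negative edges, and is neither structurally balanced nor a negative circle, then*
$$
c^*(\rho)=\frac{n}{2(n-1)}\|\delta\|_1+n\rho .
$$

3) *If $\mathcal G$ is not structurally balanced, not antibalanced and not a negative circle, then*
$$
c^*(\rho)=\max\Big\{0,\ n\rho-\sum_{i,j}w_{ij}\Big\}.
$$
*In particular, $c^*(0)\le\|\delta\|_1/2$.*

*Proof.* 1) Here $r=1$. At $h=\delta$, the matrix $A$ in the proof of Lemma 2 is $|W|-\operatorname{diag}(|W|\mathbf 1)$. Both of its Perron vectors are constant, so $\theta(\delta)=\mathbf 1/n$. By (4), $\Lambda_1(h')\le(\|h'\|_1-\|\delta\|_1)/n$ for all $h'\ge0$. Equality holds at $h'=\delta+\rho\mathbf 1$.

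2) Here $r=n-1$, and $-\mathcal L$ is the Laplacian of $|W|$. Hence $\lambda_n(\mathcal L)=0$ and
$$
\Lambda_{n-1}(0)=\frac{\operatorname{tr}\mathcal L}{n-1}=-\frac{\|\delta\|_1}{2(n-1)} .
$$
At $h=0$, index the $(n-1)$-sets by their missing nodes. By (C3), we may take $A=\mathcal L^T-(\operatorname{tr}\mathcal L)\,\mathrm{Id}$ in Lemma 2. Its Perron vectors are constant, so $\theta(0)=\mathbf 1/n$. By (4), $\Lambda_{n-1}(h')\le\Lambda_{n-1}(0)+\|h'\|_1/n$. Equality holds when $h'$ is a multiple of $\mathbf 1$.

3) Here $r=n$, and $n\Lambda_n(h)=\sum_{i,j}w_{ij}+\|h\|_1$. The last assertion follows from $-w_{ij}\le(|w_{ij}|-w_{ij})/2$. ∎

Statement 1) contains [1, Theorem 4]. Table I collects the results.

**Table I.** Strongly connected signed networks under time-varying compensation.

| Network | $r$ | Supremal rate for mean $h>0$ | Infimal cost $c^*(0)$ |
|---|---|---|---|
| Structurally balanced | $1$ | $\Lambda_1(h)$ | (13); equals $\Vert\delta\Vert_1$ if weight balanced |
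| Negative circle | $2$ | $\Lambda_2(h)$ | (13) |
| Other antibalanced | $n-1$ | $\Lambda_{n-1}(h)$ | (13) |
| All others | $n$ | $\operatorname{tr}(\mathcal L^h)/n$ | $\max\{0,-\sum_{i,j}w_{ij}\}$ |

**Example 2.** In Example 1, $\|\delta\|_1=4$. A constant vector $k$ gives stability only if $\mathcal L^k$ is positive semidefinite. Testing with $\sigma=(1,1,1,-1)^T$ yields
$$
\|k\|_1\ge-\sigma^T\mathcal L\sigma=4(1-\beta).
$$
So for small $\beta$, constant gains can barely improve on $\delta$. For $\beta=0$, no schedule improves on it at all. For every $\beta\in(0,1)$, however,
$$
\Lambda_4(h)=1+\beta/2+\|h\|_1/4 .
$$
Periodic schedules of arbitrarily small cost then achieve a decay rate greater than $1$.

**Remark 2.** The hypothesis $h>0$ in statement 2) of Theorem 2 cannot be weakened to $h\ge0$. In Example 1 with $\beta>0$, attach leaves $5$ and $6$ to node $3$ by edges of weight $a>0$. Then $r=6$. A periodic schedule with $h_5=h_6=0$ has the solution $e^{-at}(e_5-e_6)$. Liouville's formula, applied to the other five Floquet multipliers, gives $\gamma(k)\le(\operatorname{tr}\mathcal L^h-a)/5$. Since $\operatorname{tr}\mathcal L^h=4a+4+2\beta+\|h\|_1$, this is less than $\Lambda_6(h)$ for large $a$.

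## VI. Compensation and Local Information

Running a schedule requires only a common clock, but the design in Theorem 2 uses all of $W$. In contrast, agent $i$ computes $\delta_i$ from its own edges. We now show that the savings cannot in general be obtained from local knowledge of the network.

Fix $d\ge1$. In an undirected network, the *$d$-ball* of $i$ is the weighted subnetwork induced by the nodes within $d$ hops of $i$, rooted at $i$. A *$d$-local rule* assigns to each agent a gain function $k_i(\cdot)$ that depends only on the isomorphism type of its $d$-ball. The proof below is a covering argument in the style of Angluin [20].

**Theorem 4.** *Suppose that a $d$-local rule makes (1) stable on every connected undirected signed network. Let $\mathcal G$ be a connected undirected signed network whose $d$-balls are all structurally balanced. Then the rule has cost at least $\|\delta\|_1$ on $\mathcal G$. For every $d$, there is such a network with $\|\delta\|_1=4$ and $c^*(0)=0$.*

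*Proof.* If $\mathcal G$ is structurally balanced, apply Theorem 3 and Corollary 1. Otherwise, form a network $\tilde{\mathcal G}$ on $\mathcal V\times\{-1,1\}$. For each edge $\{i,j\}$ and each sign $\sigma$, join $(i,\sigma)$ to $(j,\sigma\operatorname{sgn}w_{ij})$ with weight $w_{ij}$. The second coordinates form a gauge, so $\tilde{\mathcal G}$ is structurally balanced. It is connected because $\mathcal G$ is connected and has a negative cycle.

Let $(g_j)$ be a balancing gauge of the $d$-ball of $i$, with $g_i=1$. For each $\sigma$, the nodes $(j,\sigma g_j)$ induce a copy of this ball, and no edge joins the two copies. A path of length at most $d$ from $(i,\sigma)$ projects into the ball, so it stays in its own copy. Hence the $d$-ball of $(i,\sigma)$ is isomorphic to that of $i$, and the rule assigns it the function $k_i$.

The cost on $\tilde{\mathcal G}$ is therefore $2\operatorname{cost}(k)$. By Theorem 3 and Corollary 1, it is at least $2\|\delta\|_1$.

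For the last assertion, take a cycle of length $2d+2$ with one weight $-1$ and all other weights $1$, and attach a leaf by an edge of weight $1$. All $d$-balls are trees, so they are balanced. The cycle is even and negative, so the network is neither balanced nor antibalanced. It is not a circle, and its total weight is positive. Corollary 1 gives $c^*(0)=0$. ∎

## VII. Concluding Remarks

On a strongly connected signed network, time-varying self-loops can average the $r$ slowest decay rates at vanishing extra cost, and no schedule does better. This determines the infimal mean compensation and quantifies the observation of Shao and Pan that imbalance makes stabilization cheaper.

The results concern the time average of the gains. The pulse bound $B$ depends on the network, and the state may have large transients within a period. The exponent of $T$ in Theorem 2 is not claimed to be sharp. We have not determined the optimum under a prescribed peak gain, with only some agents actuated, or with constant gains on imbalanced networks.
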